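\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Nmin}{\hat{N}_{min}}

\begin{document}

\title{A Short Proof of Consistency for Frequent Item Estimation with
Unbiased Space Saving}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Ting's main theorem on the Unbiased Space Saving
sketch: on an i.i.d.\ stream, a sketch with $m$ bins almost surely retains any
item of probability greater than $1/m$ from some time onward. The original
proof follows the item through repeated attempts to escape from the smallest
bin. We fix the stream and observe that the error in the item's count is an
integer valued martingale that is bounded above. The error is therefore
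eventually constant, and the theorem follows.

The same observation gives the extension to several frequent items and strong
consistency. For non-i.i.d.\ streams, it yields a sharp finite sample bound on
the probability that an item is in the sketch and never leaves it.
\end{abstract}

\section{Introduction}
A data sketch summarizes a long stream in a small amount of memory. When the
stream has more distinct items than the sketch has counters, some items must be
forgotten, and a basic requirement is that the frequent ones are kept. The
Space Saving sketch of \cite{metwally2005} meets this requirement
deterministically, but its counts are biased. \cite{ting2017} removed the bias
by randomizing the replacement of labels. The resulting sketch, Unbiased Space
Saving, can estimate the total count of any subset of items.

Randomization makes it harder to see that frequent items are kept. A frequent
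item can be turned away for a long time, and it can be evicted right after it
is admitted. The main theorem of \citet[theorem 3]{ting2017} says that on an
i.i.d.\ stream these failures eventually stop. Its proof shows that the item has
infinitely many chances to establish itself and that each succeeds with
probability bounded away from zero.

Our proof does not need to estimate these chances. A frequent item can be badly
undercounted. However, its overcount is limited by a constant that depends only
on the stream, because the only count it can inherit is that of the smallest
bin. A bound on one side is enough to make a martingale converge, and an
integer sequence converges only by becoming constant.

This paper makes two contributions: 1) a proof of the theorem, under its
original hypothesis, that consists of lemma \ref{lem:step} and one further
paragraph, and 2) short derivations from the same lemma of Ting's corollaries,
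of the limiting inclusion probabilities when no item is frequent, and of a sharp
bound for arbitrary streams. The main proof relies on just two outside results.
One is the strong law of large numbers. The other is Doob's theorem that a
nonnegative martingale converges almost surely to a finite limit
\citep[section 4.2]{durrett2019}.

We begin by describing the sketch and the effect of a single update. Next we
review earlier analyses and identify the ideas we borrow from them. We then
prove the main theorem and close with the consequences for sampling and for
non-i.i.d.\ streams.

\section{Unbiased Space Saving}
The sketch reads rows $x_1, x_2, \ldots$, each naming an item, and updates $m$
bins as in algorithm \ref{alg:uss}. The estimate $\hat{N}_i(t)$ is the count of
the bin labeled $i$ after $t$ rows, or $0$ if there is no such bin. Thus an item
is in the sketch exactly when its estimate is positive. The bin counts always
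sum to $t$. Table \ref{tbl:notation} collects the notation.

The random numbers used by the sketch are independent of the stream. Ties
between smallest bins may be broken uniformly at random, as in \cite{ting2017},
or by any other rule that depends only on the past and on fresh randomness.

\begin{algorithm}[ht]
\begin{itemize}
\item Start with $m$ unlabeled bins of count $0$.
\item If $x_t$ is the label of a bin, add $1$ to that bin.
\item If not, choose a bin of smallest count $c$ and raise its count to $c+1$.
With probability $1/(c+1)$, relabel it $x_t$.
\end{itemize}
\caption{Unbiased Space Saving \citep{ting2017}}
\label{alg:uss}
\end{algorithm}

\begin{table}[ht]
\centering
\begin{tabular}{c|l}
Symbol & Meaning after $t$ rows \\ \hline
$n_i(t)$ & True count of item $i$ \\
$\hat{N}_i(t)$ & Estimated count of item $i$ \\
$D_i(t)$ & The error $\hat{N}_i(t) - n_i(t)$ \\
$\Nmin(t)$ & Least of the $m$ bin counts \\
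$Z_i(t)$ & $1$ if item $i$ is in the sketch, and $0$ otherwise
\end{tabular}
\caption{Notation}
\label{tbl:notation}
\end{table}

\begin{lemma}
\label{lem:step}
For any fixed stream and any item $i$, the error $D_i$ is an integer valued
martingale with $D_i(0) = 0$. Whenever $D_i(t) \neq D_i(t-1)$,
\begin{equation}
\label{eqn:step}
\hat{N}_i(t) \;\leq\; \Nmin(t-1) + 1 \;\leq\; \lceil t/m \rceil .
\end{equation}
\end{lemma}
\begin{proof}
Clearly $D_i(t)$ is an integer in $[-t,t]$. Condition on the first $t-1$ updates
and on which bin receives row $t$. Put $c = \Nmin(t-1)$ and
$w = \hat{N}_i(t-1) + 1(x_t = i)$, so that
$D_i(t) - D_i(t-1) = \hat{N}_i(t) - w$.

We have $\hat{N}_i(t) = w$ unless $x_t$ is missing from the sketch and $i$ is
either $x_t$ itself, with $w = 1$, or the old label of the chosen bin, with
$w = c$. In both of these cases, $\hat{N}_i(t)$ equals $c+1$ with probability
$w/(c+1)$ and $0$ otherwise. So it has mean $w$ and is at most $c+1$. Finally,
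$c$ is the least of $m$ integers with sum $t-1$, which gives
$c + 1 \leq \lfloor (t-1)/m \rfloor + 1 = \lceil t/m \rceil$.
\end{proof}

\section{Related sketches and earlier analyses}
Both halves of lemma \ref{lem:step} come from earlier work. What we add is their
combination on a fixed stream. Nothing in this section is needed for the
proofs.

\subsection{The original proof}
The martingale property is due to \citet[theorems 1 and 2]{ting2017}, who uses
it for unbiasedness and for variance estimation. Consistency is proved there by
a separate argument. The second Borel--Cantelli lemma shows that a frequent item
is in the sketch infinitely often. A lower bound on the smallest bin, a
comparison with a biased random walk, Azuma's inequality, and a bound on the
chance of eviction are then used to show that the item's bin climbs above the
average with probability bounded away from zero. A further step bounds the
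chance that it falls back, and the number of attempts is compared to a geometric
random variable. This is the only earlier proof of the theorem that we know of.
Our proof uses none of these steps.

\subsection{Other frequent item sketches}
The bound $t/m$ on the smallest bin, and its use to limit overcounting, go back
to \cite{metwally2005}. \citet[theorem III.3]{benbasat2016} limit overcounting
in the same way for their Randomized Admission Policy. That sketch also admits an
item with probability $1/(c+1)$, but it discards rejected rows.
\cite{berinde2010} obtain sharper deterministic error bounds by setting aside
the most frequent items. The induction for corollary \ref{cor:joint}, which is
the one indicated by Ting, sets them aside as well.

In later work, \cite{zhao2023} apply the unbiasedness and variance results for
Unbiased Space Saving to streams with deletions. \cite{benmazziane2026}
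determine when a bucket of a different structure, the Elastic Sketch, keeps one
item forever on an i.i.d.\ stream. Their argument is based on the transience of
a Markov chain built from random walks.

\subsection{Integer valued martingales}
That a nonnegative integer valued martingale is eventually constant is a
classical device. It is the basis of a textbook proof that a nondegenerate
critical branching process dies out \citep[section 4.3]{durrett2019}.

\section{Sketch Properties}
We first prove the main theorem and its extension to several items. The other
two subsections give further uses of lemma \ref{lem:step}, and the main proof
does not depend on them.

\subsection{Asymptotic consistency}
Let the rows be i.i.d.\ draws from a finite or countably infinite set of items,
where item $i$ has probability $p_i$ and $p_1 \geq p_2 \geq \cdots$. The
following statements contain theorem 3 and corollaries 4 and 5 of
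\cite{ting2017}.

\begin{theorem}
\label{thm:main}
Suppose $p_1 > 1/m$. With probability $1$, for all sufficiently large $t$, the
error $D_1(t)$ is constant and $Z_1(t) = 1$.
\end{theorem}

\begin{corollary}
\label{cor:joint}
Let $\kappa \leq m$, and suppose $(m-i+1)\,p_i > \sum_{j \geq i} p_j$ for every
$i < \kappa$. With probability $1$, for every $i < \kappa$, the error $D_i(t)$
is eventually constant. Consequently $\hat{N}_i(t)/t \to p_i$, and $Z_i(t) = 1$
for all sufficiently large $t$.
\end{corollary}

The plan for the theorem is to draw the entire stream first. The largest amount
by which item $1$ ever lags behind the average bin is then a constant, and this
constant bounds the error from above.

\begin{proof}[Proof of theorem \ref{thm:main}]
By the strong law of large numbers, almost every stream has
$n_1(t)/t \to p_1 > 1/m$, and hence
\[
K = \sup_{t \geq 0} \big( \lceil t/m \rceil - n_1(t) \big) < \infty .
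\]
The sketch's random numbers are independent of the stream, so it suffices to
prove the claim for each such stream held fixed. The error $D_1$ starts at
$0 \leq K$. If it changes at time $t$, then by \eqref{eqn:step} its new value is
at most $\lceil t/m \rceil - n_1(t) \leq K$. Thus $K - D_1(t)$ is a nonnegative
martingale and converges almost surely to a finite limit. Being integer valued,
it is eventually constant. It follows that
$\hat{N}_1(t) = n_1(t) + D_1(t) \to \infty$, and so $Z_1(t) = 1$ for all large
$t$.
\end{proof}

For the corollary, the bound on the smallest bin depends on the sketch's random
choices as well as on the stream. We handle this by stopping the martingale.

\begin{proof}[Proof of corollary \ref{cor:joint}]
Let $i < \kappa$, and assume the claim for all $j < i$. Almost surely, those
items eventually occupy $i-1$ bins, and the other $m-i+1$ bins hold a total count
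of $t \sum_{j \geq i} p_j + o(t)$. The hypothesis then gives
$\limsup \Nmin(t)/t < p_i = \lim n_i(t)/t$. Hence, almost surely, at least one
of the stopping times
\[
\sigma_k = \inf\{ t \geq 0 : \Nmin(t) \geq n_i(t) + k \}, \qquad k = 1, 2, \ldots
\]
is infinite.

Now fix any stream and any $k$. If $D_i$ changes at a time $t \leq \sigma_k$,
then \eqref{eqn:step} gives
$\hat{N}_i(t) \leq \Nmin(t-1) + 1 \leq n_i(t-1) + k$, so $D_i(t) \leq k$. Thus
$k - D_i(\min\{t, \sigma_k\})$ is a nonnegative integer valued martingale and is
almost surely eventually constant. This holds for all $k$ simultaneously,
including one with $\sigma_k = \infty$. So $D_i$ is eventually constant. The
remaining claims follow from $n_i(t)/t \to p_i > 0$.
\end{proof}

\subsection{Approximate PPS sample}
When no item is frequent, \citet[theorem 9]{ting2017} shows that the labels
approach a probability proportional to size (PPS) sample. Lemma \ref{lem:step}
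gives the limiting marginal inclusion probabilities directly. In particular, the
threshold $1/m$ in theorem \ref{thm:main} cannot be lowered.

\begin{theorem}
\label{thm:pps}
On an i.i.d.\ stream with $p_1 \leq 1/m$, every item $i$ satisfies
$P(Z_i(t) = 1) \to m p_i$.
\end{theorem}
\begin{proof}
The Glivenko--Cantelli theorem gives $\sup_i |n_i(t)/t - p_i| \to 0$ almost
surely, so $\Delta(t) = \max_{s \leq t} \sup_i |n_i(s) - p_i s|$ is almost surely
$o(t)$. Given $i$ and $t$, let $s \leq t$ be the last time $D_i$ changed, with
$s = 0$ if it has not changed. By \eqref{eqn:step},
\begin{align*}
\hat{N}_i(t) &= \hat{N}_i(s) + n_i(t) - n_i(s) \\
&\leq \lceil s/m \rceil + p_i (t-s) + 2\Delta(t) \;\leq\; t/m + 1 + 2\Delta(t).
\end{align*}
This bounds every bin. Since the $m$ counts sum to $t$, each of them is
$t/m + o(t)$. Therefore $Z_i(t) - m\hat{N}_i(t)/t \to 0$ almost surely. This
difference is bounded by $m$ in absolute value, so its expectation also tends to
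$0$. Lemma \ref{lem:step} gives $\E \hat{N}_i(t) = p_i t$, which completes the
proof.
\end{proof}

\subsection{Pathological sequences}
The proof of theorem \ref{thm:main} needs the i.i.d.\ assumption only to make
$K$ finite. For an arbitrary fixed stream, define the \emph{lag} of item $i$ by
\[
K_i = \sup_{t \geq 0} \big( \lceil t/m \rceil - n_i(t) \big).
\]
The same proof shows that any item with finite lag is eventually retained, even
if its relative frequency tends to exactly $1/m$. The lag also controls how soon
this happens.

\begin{theorem}
\label{thm:finite}
For any fixed stream with $K_i < \infty$ and any $t \geq 1$,
\begin{equation}
\label{eqn:finite}
P\big( Z_i(u) = 0 \text{ for some } u \geq t \big)
\;\leq\; \frac{K_i}{K_i + n_i(t)} \;\leq\; \frac{m K_i}{t}.
\end{equation}
\end{theorem}
\begin{proof}
As in the proof of theorem \ref{thm:main}, $Y(u) = K_i - D_i(u)$ is a nonnegative
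martingale with $Y(0) = K_i$. Let $\tau$ be the first $u \geq t$ with
$Z_i(u) = 0$. If $\tau$ is finite, then
$Y(\tau) = K_i + n_i(\tau) \geq K_i + n_i(t)$. A stopped martingale has constant
mean, so for every $T$,
\[
K_i = \E\, Y(\min\{\tau, T\}) \geq \big(K_i + n_i(t)\big) P(\tau \leq T).
\]
Let $T \to \infty$. The second inequality holds because $K_i + n_i(t) \geq t/m$.
\end{proof}

This is the usual argument for Ville's maximal inequality. Letting $t \to \infty$
in \eqref{eqn:finite} proves the inclusion statement of theorem \ref{thm:main}
without even the martingale convergence theorem. The bound complements the
inclusion probability bound $1 - (1 - n_i(t)/t)^m$ of
\citet[theorem 10]{ting2017}, which concerns a single time and does not depend
on the order of the rows.

The first inequality in \eqref{eqn:finite} is attained for every $m$, every $t$,
and every integer lag $k \geq 0$. Start the stream with $mk$ distinct items other
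than $i$. Continue with blocks of $m$ rows, each consisting of $i$ followed by
$m-1$ items never seen before. This stream has $K_i = k$. Every block adds
exactly $1$ to each bin, so all counts equal $k+j-1$ when block $j$ begins. If
$i$ is absent then, it is admitted with probability $1/(k+j)$. Once admitted it
is never evicted, since its bin is always raised first and is not a smallest bin
when the rest of the block arrives. The left side of \eqref{eqn:finite} is
therefore
\[
\prod_{j=1}^{n_i(t)} \Big( 1 - \frac{1}{k+j} \Big) = \frac{k}{k + n_i(t)} .
\]

\section{Conclusion}
The consistency of Unbiased Space Saving follows from two properties of a single
update. The update is unbiased, and it changes an item's error only through the
smallest bin. For a frequent item on a fixed stream, these make the error an
integer valued martingale that is bounded above, so the error changes only
finitely often. The argument is indifferent to how ties are broken, and it needs
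nothing from the stream except that the item's lag is finite.

\end{document}
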